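# The Price of Musielak Regularization: Sharp Distortion Exponents for Graph-based Orlicz–Sobolev IPM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how faithfully the generalized Sobolev IPM (GSI) on a graph can be regularized. Le, Nguyen, Hino and Fukumizu replace the Orlicz–Sobolev norm of a critic by a Musielak norm of its derivative. This makes the GSI a univariate problem, and distorts it by a factor of order at most $L$, the total length of the graph. We allow any linear transform in place of the derivative and any Banach lattice in place of the Musielak space. For the two $N$-functions of their main experiments, $e^t-t-1$ and $e^{t^2}-1$, we prove that the optimal worst-case distortion on trees is $L^{1/12}$, up to logarithmic factors. For $e^{t^r}-1$ the exponent is $\frac{r-1}{2r(2r-1)}$. The upper bounds are attained by Musielak norms and keep the univariate formula. The lower bounds hold on trees of depth four. They also apply to every lattice norm of one linear feature per edge, for measures supported on nodes. For an arbitrary $N$-function we reduce the exponent from $1$ to $1/4$, and show that no bound uniform in the $N$-function has exponent below $1/6$.

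## 1 Introduction

An integral probability metric (IPM) compares two probability measures by testing them against a class of critic functions. On a graph, Sobolev balls are natural critic classes. They constrain a function and its derivative together, so the resulting optimization does not separate over edges.

Le et al. obtained separable surrogates, first for $L^p$ geometry [2] and then for Orlicz geometry [1]. Their surrogate in [1] bounds a Musielak norm of the derivative. Like generalized Sobolev transport [3], it is computed by minimizing over one scalar. It matches the GSI within a factor $2(1+L)$, where $L$ is the total edge length [1, Theorems 3.2 and 4.3].

In this work, we determine how much of this loss is unavoidable. The efficiency comes from two properties: the critic is transformed *linearly*, and the result is measured by a norm that depends only on *absolute values*. We keep these two requirements and optimize over everything else. For exponential $N$-functions, most of the loss can be removed, but a polynomial part cannot.

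**Contribution.** We prove three results.

- For exponential $N$-functions, we construct trees on which every such regularization has polynomial distortion.
- On every tree, we construct a Musielak regularization that matches this lower bound up to logarithms.
- We obtain distortion $L^{1/4}$, up to logarithms, for all $N$-functions, and find the exact exponent for each of the four standard families listed in [1].

**Organization.** Notation is fixed in §2. The main results are in §3, other $N$-functions are treated in §4, and §5 concludes. Appendix A states the auxiliary results and Appendix B contains the proofs.

## 2 Backgrounds and Notations

**Graph.** The graph derivative of [1] requires a unique shortest path $[z_0,x]$ from a root $z_0$ to each point $x$. We therefore take $\mathbb G=(V,E)$ to be a finite rooted metric tree, including the points on its edges. A graph with cycles becomes a tree of the same length when it is cut at the points with several shortest paths. Integrals over $\mathbb G$ are taken against the length measure $\lambda$ unless another measure is shown.

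**Generalized Sobolev IPM.** An $N$-function is a strictly increasing convex function $\Phi:[0,\infty)\to[0,\infty)$ for which $\Phi(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Its complementary function is $\Psi(t)=\sup_{s\ge0}(st-\Phi(s))$. The Luxemburg norm is $\|g\|_{L_\Psi}=\inf\{s>0:\int\Psi(|g|/s)\le1\}$. Let $W$ consist of the functions $f(x)=\int_{[z_0,x]}f'$ with $f'\in L_\Psi$. Following [1], set
$$\|f\|_W=\|f\|_{L_\Psi}+\|f'\|_{L_\Psi},\qquad \mathcal{GS}_\Phi(\mu,\nu)=\sup_{\|f\|_W\le1}\Big|\int f\,d(\mu-\nu)\Big|.$$

**Regions and levels.** A *region* is a closed connected set $R\subseteq\mathbb G$ of positive length. Let $W(R)$ be the space of restrictions to $R$ of functions in $W$. Define the energy and the norm at *level* $\tau>0$ by
$$\mathcal E_R(f)=\int_R\big(\Psi(|f|)+\Psi(|f'|)\big),\qquad \|f\|_{R,\tau}=\inf\{s>0:\mathcal E_R(f/s)\le\tau\},$$
and write $\mathcal E=\mathcal E_{\mathbb G}$. Then $\|f\|_{R,\tau}\le1$ exactly when $\mathcal E_R(f)\le\tau$. Convexity gives
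$$\|f\|_{\mathbb G,1}\le\|f\|_W\le2\|f\|_{\mathbb G,1},\tag{1}$$
$$\|f\|_{R,\tau'}\le\|f\|_{R,\tau}\le(\tau'/\tau)\|f\|_{R,\tau'}\qquad(\tau\le\tau').\tag{2}$$

If $\lambda(R)\ge1/3$, each $x\in R$ lies in a subregion $S$ of length $1/3$, and $|f(x)|\le3\int_S(|f|+|f'|)$. Jensen's inequality gives $\Psi(|f(x)|/2)\le\frac32\mathcal E_S(f)$, so
$$\Psi(|f(x)|/3)\le\mathcal E_R(f).\tag{3}$$

**Exponential $N$-functions.** Let $1<r<\infty$ and $q=r/(r-1)$. We call $\Phi$ *$r$-exponential* if, for some $0<\gamma\le1$,
$$\Psi(t)\asymp t^q\quad(t\le1),\qquad\Psi(t)\asymp t\log^\gamma(et)\quad(t\ge1).$$
The function $e^t-t-1$ is $2$-exponential, since $\Psi(t)=(1+t)\log(1+t)-t$. The function $e^{t^r}-1$ is $r$-exponential with $\gamma=1/r$, by the standard inequality $s\le\Phi^{-1}(s)\Psi^{-1}(s)\le2s$ [10].

For $r$-exponential $\Phi$ and $\kappa\ge1$, the definition gives
$$\Psi(t)\lesssim t^q,\quad\Psi(\kappa t)\lesssim\kappa^q\Psi(t)\quad(t\ge0);\qquad\Psi(\kappa t)\lesssim\kappa\log(e\kappa)\Psi(t)\quad(t\ge1).\tag{4}$$
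Implied constants may depend on $\Phi$ in statements about $r$-exponential functions. Elsewhere they are absolute.

## 3 Lattice Regularization and Its Optimal Distortion

A Banach lattice is a complete normed vector lattice in which $|y|\le|y'|$ implies $\|y\|\le\|y'\|$. A Musielak space is the special case whose unit ball is $\{y:\int_\Omega m(\omega,|y(\omega)|)\,d\omega\le1\}$, where each $m(\omega,\cdot)$ is a Young function, possibly taking the value $\infty$.

**Definition 3.1 (Lattice regularization).** A lattice regularization consists of a Banach lattice $Y$ and bounded linear maps $A:W\to Y$ and $B:Y\to W$ with $BA=I$. Its *distortion* is $\|A\|\|B\|$, and its regularized IPM is
$$\widehat{\mathcal{GS}}(\mu,\nu)=\sup_{\|y\|_Y\le1}\Big|\int By\,d(\mu-\nu)\Big|.$$
It is a *Musielak regularization* if $Y$ is a Musielak space.

The definition gives $\|A\|^{-1}\mathcal{GS}_\Phi\le\widehat{\mathcal{GS}}\le\|B\|\,\mathcal{GS}_\Phi$. In [1], $A$ is differentiation, $B$ is integration from the root, and $Y$ is a weighted Orlicz space.

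Let $\chi_\Phi(\mathbb G)$ be the infimum of the distortion over all lattice regularizations, which may depend on $\mathbb G$ and $\Phi$. Put
$$\chi_\Phi(L)=\sup\{\chi_\Phi(\mathbb G):\lambda(\mathbb G)\le L\}.$$
Theorem 3.2 of [1] shows that $\chi_\Phi(L)\le2(1+L)$.

**Theorem 3.2 (Sharp exponent).** *Let $\Phi$ be $r$-exponential and let $\theta=\frac1{4r+2q}=\frac{r-1}{2r(2r-1)}$. For $L\ge2$,*
$$\frac{L^\theta}{\log L}\lesssim\chi_\Phi(L)\lesssim L^\theta\log^{10}L.$$
*The upper bound is attained by Musielak regularizations. For $e^t-t-1$ and $e^{t^2}-1$, we have $\theta=1/12$.*

For measures on nodes, the formula of [1, Theorem 3.6] is a norm of the subtree masses of $\mu-\nu$, one for each edge. The lower bound holds for every formula of this shape.

**Theorem 3.3 (Discrete case).** *With $\Phi,\theta,L$ as above, some tree with $\lambda(\mathbb G)\le L$ has the following property. Let $T$ be a linear map from signed measures of mass zero on $V$ to $\mathbb R^E$. Let $\|\cdot\|_Z$ be a norm on $\mathbb R^E$ depending only on the absolute values of the coordinates. If*
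$$\mathcal{GS}_\Phi(\mu,\nu)\le\|T(\mu-\nu)\|_Z\le\Delta\,\mathcal{GS}_\Phi(\mu,\nu)\tag{5}$$
*for all probability measures $\mu,\nu$ on $V$, then $\Delta\gtrsim L^\theta/\log L$.*

**Remark 3.4.** Changing only the weight cannot give the upper bound. On the path $[0,L]$, compare $f(x)=x$ with a sawtooth $g$ satisfying $0\le g\le1$ and $|g'|=1$. A lattice norm cannot distinguish $f'$ from $g'$, while Jensen's inequality gives $\|f\|_W\ge(L/4)\|g\|_W$.

**Discussions.** An Orlicz energy is not homogeneous. A critic spread over $j$ equal branches can spend energy $1/j$ on each, and the shape of the local constraint changes with $j$. Our lower bound uses branches with two degrees of freedom $(x,y)$. For three values of $j$, the dominant constraint falls on $x$, on $y$ and on $x-y$ respectively. No coordinate system fits all three.

Two norms, however, can always be nearly diagonalized together in low dimension. Our upper bound fits two suitable levels in each region and controls the remaining levels through them.

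Definition 3.1 covers all invertible changes of variables, and all redundant expansions with linear coefficient maps. It does not cover nonlinear algorithms, or redundant feature systems that have no linear coefficient map $A$ of comparable norm.

**Computation.** For $r$-exponential $\Phi$, the function $\Psi$ is doubling. In our construction, the functional $y\mapsto\int By\,d(\mu-\nu)$ is therefore represented by a function $h$ on $\Omega$, linear in $\mu-\nu$. The Amemiya formula [10, 11] gives, as in [1],
$$\widehat{\mathcal{GS}}(\mu,\nu)=\inf_{k>0}\frac1k\Big(1+\int_\Omega m^*(\omega,k|h(\omega)|)\,d\omega\Big),$$
where $m^*$ is complementary to $m$. The set $\Omega$ is $\mathbb G$ together with $O(L\log^4L)$ extra points. The construction uses the Hahn–Banach and John theorems. We make no claim about preprocessing time, and the gain over [1] is asymptotic.

**Related work.** To our knowledge, the best earlier bound on $\chi_\Phi(L)$ for exponential or general $\Phi$ is the linear one in [1], and no growing lower bound was known.

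- **Relation with local unconditional structure.** The quantity $\chi_\Phi$ is a factorization constant of the kind introduced by Gordon and Lewis [4]. Obstructions from two-dimensional blocks are due to Johnson, Lindenstrauss and Schechtman [5]. They were developed by Ketonen, Borzyszkowski, and Komorowski and Tomczak-Jaegermann (see [6]), and our sign averaging follows that method. Gordon et al. [7] found the sharp order $\log n$ for Kalton–Peck spaces. Pełczyński and Wojciechowski [8] proved negative results for Sobolev spaces in several variables. What is new here is the realization on a tree, the polynomial exponent and the matching construction.
- **Relation with $L^p$ theory on trees.** Jiang and Luli [9] construct linear Sobolev extension operators on weighted trees with norms depending only on $p$. Polynomial growth is thus not expected for powers, which we include below only for comparison.
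- **Relation with interpolation.** Lemma A.3 adapts the telescoping in the fundamental lemma of real interpolation [12]. Splitting a function by truncating its derivative is classical, and our nested expansion is modeled on the Faber–Schauder system.

## 4 Distortion for Other $N$-Functions

**Theorem 4.1 (Arbitrary $N$-functions).** *For $L\ge2$, with absolute constants,*
$$L^{1/6}\lesssim\sup_\Phi\chi_\Phi(L)\lesssim L^{1/4}\log^{10}L.$$

**Proposition 4.2 (Polylogarithmic cases).** *If $\Phi(t)=t^p$ with $1<p<\infty$, or $\Phi(t)=(1+t)\log(1+t)-t$, then $\chi_\Phi(L)\lesssim\log^{11}L$ for $L\ge2$.*

These upper bounds are also attained by Musielak regularizations. The exponent is now determined for all four families listed in the appendix of [1].

| $\Phi(t)$ | $\lim_{L\to\infty}\log\chi_\Phi(L)/\log L$ |
|---|---|
| $t^p$ | $0$ |
| $(1+t)\log(1+t)-t$ | $0$ |
| $e^t-t-1$ | $1/12$ |
| $e^{t^r}-1$ | $\frac{r-1}{2r(2r-1)}$ |

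The second and third functions are complementary, so the exponent is not preserved by conjugation.

## 5 Conclusion

For the exponential $N$-functions used in [1], the linear distortion can be lowered to $L^{1/12}$ and no further within lattice regularizations, up to logarithms. We have not determined the exponent uniform over all $N$-functions, which lies in $[1/6,1/4]$. It also remains to reduce the logarithmic factors and to find a fast construction of the features.

## Appendix A. Auxiliary Results

### A.1 A criterion for lower bounds

Fix positive integers $k,M,N$ with $N\mid M$, and lengths $0<\varepsilon\le\eta\le1$. Let $\mathbb T$ consist of $k$ copies of the following branch, joined at $z_0$.

- A unit edge joins $z_0$ to a node $u$, which carries $M$ pendant unit edges.
- An edge of length $\varepsilon$ joins $u$ to a node $v$.
- Edges of length $\eta$ join $v$ to nodes $w_1,\dots,w_N$, each carrying $M/N$ pendant unit edges.

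This tree has depth four, and $\lambda(\mathbb T)\le5kM$. Define
$$m_1(s)=M\Psi(s),\quad m_2(s)=N\eta\,\Psi(s/\eta),\quad m_3(s)=\varepsilon\Psi(s/\varepsilon),\qquad h_i(j)=m_i^{-1}(1/j).$$

**Proposition A.1 (Three scales).** *Suppose there are integers $j_1,j_2,j_3\in[1,k]$ and $K>0$ such that $h_{i'}(j_i)\ge Kh_i(j_i)$ whenever $i'\ne i$. Then $\chi_\Phi(\mathbb T)\ge K/576$. Moreover, (5) on $\mathbb T$ implies $\Delta\ge K/576$.*

### A.2 A criterion for upper bounds

In the next two lemmas, $X$ is a vector space with equivalent norms $P$ and $Q$. We write $\|T\|_{P,Q}$ for the larger of the two operator norms of $T:X\to X$.

**Lemma A.2.** *An operator $T$ of rank $d$ is a sum of at most $d^2$ rank-one operators $T_i$, with ranges in $T(X)$, such that $\|T_i\|_{P,Q}\le d\|T\|_{P,Q}$.*

**Lemma A.3.** *Suppose $P\le Q\le2^nP$ for an integer $n\ge1$. Let $\Gamma$ be a bounded linear map from $X$ onto a space of dimension $b$. There is $H:X\to X$ with $\Gamma H=\Gamma$, rank at most $bn$, and $\|H\|_{P,Q}\le6b^2n$.*

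**Proposition A.4 (Two levels).** *Let $L\ge2$, $\lambda(\mathbb G)\le L$, $K\ge1$ and $\sigma\le1$. Let $\rho:[1/3,L]\to[1/(3L),\sigma]$ be nondecreasing, with $\rho(\ell)/\ell$ nonincreasing. Assume the following for every region $R$ of length $\ell\ge1/3$:*

> *Each linear operator on $W(R)$ of norm at most $1$ at levels $\sigma$ and $\rho(\ell)$ has norm at most $K$ at every level in $[\ell/L,1]$.*

*Then $\mathbb G$ has a Musielak regularization of distortion $\lesssim K\log^{10}L$.*

## Appendix B. Proofs

### B.1 Proof for Theorems 3.2 and 3.3

**Lower bounds.** For an integer $D\ge2$, take
$$N=D,\quad M=D\lceil D^{2q-1}\rceil,\quad\eta=D^{-2r-1},\quad\varepsilon=D^{-4r},\quad k=\lceil D^{4r}\rceil.$$
Then $\lambda(\mathbb T)\le20D^{4r+2q}$. With $\psi(s)=\max(s,s^{1/q})$, the growth of $\Psi$ gives
$$\psi(s)/\log(e+s)\lesssim\Psi^{-1}(s)\lesssim\psi(s).$$
The arguments of $\Psi^{-1}$ in $h_i(j)$ are at most $D^{4r}$. Hence, up to factors between $c/\log D$ and $C$, the three numbers $jh_i(j)$ equal
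$$j^{1/r}D^{-2},\qquad\max(D^{-1},j^{1/r}D^{-3}),\qquad\max(1,j^{1/r}D^{-4}).$$
Their orders at three values of $j$ are as follows.

| $j$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|
| $j_1=1$ | $D^{-2}$ | $D^{-1}$ | $1$ |
| $j_2=\lceil D^{2r}\rceil$ | $1$ | $D^{-1}$ | $1$ |
| $j_3=k$ | $D^2$ | $D$ | $1$ |

Proposition A.1 applies with $K\gtrsim D/\log D$. Choosing the largest $D$ with $20D^{4r+2q}\le L$ proves both lower bounds. If no such $D\ge2$ exists, then $L$ is bounded, and it suffices that every distortion is at least $1$.

**Upper bound.** Put $D=L^\theta$, $\sigma=D^{-r}$ and $\rho(\ell)=\min(D^{-3r},D^r\ell/L)$. We verify the hypothesis of Proposition A.4 with $K\lesssim D$. Fix $R$, write $\rho=\rho(\ell)$, and omit $R$ from the norms. Let $T$ be a contraction at levels $\sigma$ and $\rho$.

By (2) and (4),
$$(\tau'/\tau)^{1/q}\|f\|_{\tau'}\lesssim\|f\|_\tau\le(\tau'/\tau)\|f\|_{\tau'}\qquad(\tau\le\tau').\tag{6}$$
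Since $1-1/q=1/r$, the operator $T$ has norm $\lesssim D$ at every level within a factor $D^r$ of $\sigma$ or $\rho$. As $\rho D^{-r}\le\ell/L$, only the levels $\rho D^r<\tau<D^{-2r}$ remain. If such a level exists, then $\rho<D^{-3r}$, so $\ell<D^{2q}$. Using $r(q-1)=q$, we get
$$\ell\tau^q\le\tau,\qquad\ell(\sigma/D)^q\le\sigma.\tag{7}$$

Let $\mathcal E_R(f)\le\tau$, and let $c$ be the point of $R$ nearest the root. Split $f=f_0+f_1$ in $W(R)$, where
$$f_0(x)=\int_{[c,x]}f'\,\mathbf 1_{\{|f'|>1\}}.$$
Since $t\lesssim\Psi(t)$ for $t\ge1$, we have $\|f_0\|_\infty\lesssim\tau$. By (3), $\|f\|_\infty\lesssim1$. Thus $\int_R|f|^q\lesssim\tau$ and $\int_R|f_1'|^q\lesssim\tau$, while (7) gives $\int_R|f_0|^q\lesssim\tau$. Together with $\Psi(t)\lesssim t^q$, these imply
$$\|f_1\|_\rho\lesssim(\tau/\rho)^{1/q}.$$

Next let $\kappa=\sigma/(D\tau)$. Then $1\le\kappa\le3L$, so $\log(e\kappa)\lesssim D$. The derivative of $f_0$ is either zero or larger than $1$ in modulus. By (4) and (7),
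$$\mathcal E_R(\kappa f_0)\lesssim\ell(\kappa\tau)^q+\kappa\log(e\kappa)\tau\lesssim\sigma.$$
Hence $\|f_0\|_\sigma\lesssim D\tau/\sigma$. Finally, (6) gives
$$\|Tf\|_\tau\lesssim(\sigma/\tau)\|Tf_0\|_\sigma+(\rho/\tau)^{1/q}\|Tf_1\|_\rho\lesssim D.\qquad\blacksquare$$

### B.2 Proof for Theorem 4.1

For the upper bound, take $\sigma=L^{-1/4}$ and $\rho\equiv L^{-3/4}$. Every level in $[1/(3L),1]$ is within a factor $3L^{1/4}$ of one of these. By (2), Proposition A.4 applies with $K=3L^{1/4}$.

For the lower bound, fix an integer $D\ge2$ and put $a=1/(2+\log D)$. The formula $\Psi^{-1}(s)=s^a+D^2s^{1-a}$ defines an $N$-function $\Psi$. Let $\Phi$ be its complement. On $[D^{-6},D^2]$ we have $\Psi^{-1}(s)\asymp\max(1,D^2s)$, with absolute constants.

Take $N=D$, $M=D^2$, $\eta=D^{-1}$, $\varepsilon=D^{-2}$ and $k=D^4$. At $j=1,D^2,D^4$, the triple $(h_1,h_2,h_3)$ has the respective orders
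$$(1,D,D^2),\qquad(1,D^{-1},1),\qquad(1,D^{-1},D^{-2}).$$
Proposition A.1 gives $\chi_\Phi(\mathbb T)\gtrsim D$, and $\lambda(\mathbb T)\le5D^6$. Choose $D$ maximal subject to $5D^6\le L$. Bounded $L$ is again trivial. ∎

### B.3 Proof for Proposition 4.2

For a power, the norms at all levels are proportional, so Proposition A.4 applies with $\sigma=\rho=K=1$.

In the other case, $\Psi(t)=e^t-t-1$. Take $\sigma=1$ and $\rho\equiv1/(3L)$. Let $T$ be a contraction at both levels, let $\mathcal E_R(f)\le\tau$ with $\tau\in[\rho,1]$, and put $g=Tf$. Then $\mathcal E_R(g)\le1$.

Since $\Psi(t)/t^2$ increases, $\mathcal E_R(\sqrt{\rho/\tau}\,f)\le\rho$, and the same follows for $g$. From $\Psi(t)\ge t^2/2$ we obtain $\int_R(g^2+g'^2)\le2\tau$.

Put $s=2\log(3L)>3$. For $t\le s$ we have $\Psi(t/s)\le t^2/s^2$. For $t\ge s$ we have $\Psi(t/s)\le e^{t/2}\le\rho e^t\le2\rho\Psi(t)$. Hence $\mathcal E_R(g/s)\le2\tau/9+2\rho\le3\tau$, and Proposition A.4 applies with $K=3s$. ∎

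### B.4 Proof for Proposition A.1

**Step 1: two coordinates per branch.** Define $\pi:W\to(\mathbb R^2)^k$ on branch $l$ by
$$(\pi f)_l=(f(u)-\bar f,\ f(v)-\bar f),\qquad\bar f=\frac1N\sum_nf(w_n).$$
Define $\iota:(\mathbb R^2)^k\to W$ as follows. If $z_l=(x,y)$, then on branch $l$ the function $\iota z$ equals $x$ at $u$ and on its pendant edges. It equals $y$ at $v$, vanishes at the remaining nodes, and is affine on each edge. Thus $\pi\iota=I$.

On $\mathbb R^2$, consider the functionals $\xi_1=x$, $\xi_2=y$, $\xi_3=x-y$ and the vectors $\zeta_1=(0,1)$, $\zeta_2=(1,0)$, $\zeta_3=(1,1)$. They satisfy $\xi_i(\zeta_i)=0$ and $|\xi_{i'}(\zeta_i)|=1$ for $i'\ne i$. Writing $\mathcal E_l$ for the energy on branch $l$, we claim that
$$m_i\big(|\xi_i((\pi f)_l)|/4\big)\le\mathcal E_l(f),\qquad\mathcal E_l(\iota z)\le4\sum_{i=1}^3m_i(|\xi_i(z_l)|).\tag{8}$$

For $i=2,3$, the first inequality follows from Jensen's inequality for $f'$ on the edges $vw_n$ and on $uv$ respectively. For $i=1$, the value of $|f|$ at an endpoint of a unit edge is at most the integral of $|f|+|f'|$ over that edge. So $|\xi_1((\pi f)_l)|\le M^{-1}\int(|f|+|f'|)$, with the integral over the $2M$ pendant edges. Jensen's inequality again gives the claim.

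For the second inequality, the contributions are at most:

- $2\Psi(|x|)$ from the root edge and $m_1(|x|)$ from the pendant edges at $u$;
- $m_3(|x-y|)+\varepsilon\Psi(|x|)+\varepsilon\Psi(|y|)$ from $uv$;
- $2m_2(|y|)$ from the edges $vw_n$.

Since $\Psi\le m_1$ and $\varepsilon\Psi\le m_2$, this proves (8).

**Step 2: test vectors.** Fix $i$, and put $j=j_i$ and $h=h_i(j)$. Choose a set $J$ of $j$ branches and signs $s_l,s_l'$. Let $z_l=s_l\zeta_i$ for $l\in J$ and $z_l=0$ otherwise. Define $z^*(\tilde z)=\sum_{l\in J}s_l'\xi_i(\tilde z_l)$.

The hypothesis gives $m_{i'}(Kh/8)\le1/(8j)$ for $i'\ne i$. By (8), $\mathcal E(Kh\,\iota z/8)\le1$, so $\|\iota z\|_W\le16/(Kh)$. If $\|f\|_W\le1$, then (8) and Jensen's inequality give $m_i(|z^*(\pi f)|/(4j))\le1/j$, so $|z^*(\pi f)|\le4jh$. Therefore
$$\|\iota z\|_W\,\|z^*\pi\|_{W^*}\le64j/K.$$

Given a lattice regularization of distortion $\Delta$, set $A_0=A\iota$ and $B_0=\pi B$. Then, for all the test pairs,
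$$B_0A_0=I,\qquad\|A_0z\|_Y\,\|z^*B_0\|_{Y^*}\le64j\Delta/K.\tag{9}$$

Assumption (5) also yields (9). Let $\bar W$ be the quotient of $W$ by the functions vanishing on $V$. Its dual is the space of signed measures of mass zero on $V$, which has dimension $|E|$. Each such measure is a multiple of some $\mu-\nu$, whose dual norm is $\mathcal{GS}_\Phi(\mu,\nu)$. So $T$ is invertible and $\|T\|\|T^{-1}\|\le\Delta$. Its adjoint maps the lattice $Y=Z^*$ onto $\bar W$. Since $\pi$ uses only node values, it is defined on $\bar W$. Take $A_0z=(T^*)^{-1}[\iota z]$ and $B_0=\pi T^*$.

**Step 3: averaging in the lattice.** Let $y_0$ be the sum of the moduli of the images under $A_0$ of a basis. By Kakutani's representation theorem [13, §1.b], the ideal $\{y:|y|\le ty_0\text{ for some }t\}$ is lattice isomorphic to $C(\Omega)$ for a compact $\Omega$, with $y_0$ corresponding to $1$.

The map $B_0$ is bounded on $C(\Omega)$. Hence $B_0y=\int y(\omega)b_\omega\,d\omega$ there, for a finite Radon measure $d\omega$ and an integrable function $b_\omega\in(\mathbb R^2)^k$. Put $a_\omega(z)=(A_0z)(\omega)$. Taking the trace of $B_0A_0=I$ gives
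$$2k=\int\sum_{l=1}^ka_{\omega,l}(b_{\omega,l})\,d\omega.\tag{10}$$
Multiplication by $g\in C(\Omega)$ with $|g|\le1$ does not increase the lattice norm. So (9) gives
$$\int|a_\omega(z)|\,|z^*(b_\omega)|\,d\omega=\sup_{|g|\le1}z^*B_0(gA_0z)\le64j\Delta/K.$$

Average this over independent signs $s,s'$. Apply Khintchine's inequality $\mathbb E|\sum s_lc_l|\ge\|c\|_2/\sqrt3$ to each factor, and then Cauchy–Schwarz. We get
$$\int\sum_{l\in J}|a_{\omega,l}(\zeta_i)|\,|\xi_i(b_{\omega,l})|\,d\omega\le192j\Delta/K.$$
Averaging over all sets $J$ of size $j$ gives
$$\int\sum_{l=1}^k|a_{\omega,l}(\zeta_i)|\,|\xi_i(b_{\omega,l})|\,d\omega\le192k\Delta/K\qquad(i=1,2,3).\tag{11}$$

**Step 4: an inequality in the plane.** For a functional $a=(\alpha,\beta)$ and a vector $b=(x,y)$, put
$$\Sigma=\sum_i|a(\zeta_i)|\,|\xi_i(b)|=|\beta x|+|\alpha y|+|(\alpha+\beta)(x-y)|.$$
Expanding the last product shows that $|\alpha x-\beta y|\le\Sigma$. Also $2\min(|\alpha x|,|\beta y|)\le2\sqrt{|\beta x||\alpha y|}\le\Sigma$. Hence $|a(b)|\le2\Sigma$. Combining this with (10) and (11) gives $2k\le6\cdot192k\Delta/K$, that is, $\Delta\ge K/576$. ∎

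### B.5 Proof for Lemma A.2

By John's theorem, every norm on a $d$-dimensional space is within a factor $\sqrt d$ of a Euclidean norm. Two Euclidean norms have a common orthogonal basis. So for any two norms, the identity is a sum of $d$ rank-one projections of norm at most $\sqrt d$ in both.

Apply this to $X/\ker T$ with its two quotient norms, and to $T(X)$ with its two restricted norms. Inserting the decompositions on the two sides of the induced map $X/\ker T\to T(X)$ gives the result. ∎

### B.6 Proof for Lemma A.3

For $0\le i\le n$, let $J_i=\max(2^iP,Q)$, and let $|\cdot|_i$ be the quotient norm it induces on $\Gamma(X)$. By Auerbach's lemma, this norm has a basis of unit vectors whose coordinate functionals have norm one. Lifting the basis gives a linear right inverse $S_i$ of $\Gamma$ with $J_i(S_iz)\le2b|z|_i$.

Each coordinate of $\Gamma f$ is at most $2^iP(f)+Q(f)$ in modulus. Apply the Hahn–Banach theorem on the diagonal of $X\oplus X$. It writes that coordinate as a sum of two functionals, bounded by $2^iP$ and by $Q$ respectively. Hence $\Gamma=U_i+U_i'$, where
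$$|U_if|_i\le b2^iP(f),\qquad|U_i'f|_i\le bQ(f).$$
Since $J_0=Q$ and $J_n=2^nP$, we may take $U_0=0$ and $U_n=\Gamma$. Set
$$H=\sum_{i=0}^{n-1}S_i(U_{i+1}-U_i)=\sum_{i=0}^{n-1}S_i(U_i'-U_{i+1}').$$
Then $\Gamma H=\Gamma$, and $H$ has rank at most $bn$. Because $|\cdot|_i\le|\cdot|_{i+1}$, the first expression bounds each summand by $6b^2$ in the norm $P$. The second bounds it by $4b^2$ in the norm $Q$. ∎

### B.7 Proof for Proposition A.4

If $\lambda(\mathbb G)\le1$, Jensen's inequality gives $\|f\|_{L_\Psi}\le\|f'\|_{L_\Psi}$, so $Af=f'$ has distortion at most $2$. Assume $\lambda(\mathbb G)>1$, and write $\Lambda=\log L$.

**Step 1: nested regions.** Every region has a point at which each branch has at most half the total length. Grouping these branches splits the region into two regions that share only this point, each with at least a third of the length.

Starting from $\mathbb G$, split in this way every region of length greater than $1$. There are $O(\Lambda)$ generations, and the terminal regions have lengths in $[1/3,1]$. Let $\partial R$ be the set of points of $R$ at which a strict ancestor of $R$ was split. Then $|\partial R|\lesssim\Lambda$. A function in $W(R)$ that vanishes on $\partial R$ extends by zero to a function in $W$.

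**Step 2: an expansion.** Equip $W(R)$ with the norms at levels $\sigma$ and $\rho(\lambda(R))$. By (2), they differ by a factor at most $3L$. Evaluation on $\partial R$ is bounded by (3). Lemma A.3 gives an operator $H_R$ that preserves the values on $\partial R$, with rank $O(\Lambda^2)$ and norm $O(\Lambda^3)$ at both levels. Take $H_{\mathbb G}=0$.

If $R$ has children $R',R''$, then $H_{R'}f$ and $H_{R''}f$ agree at the common point. Let $T_Rf$ be the function obtained by joining them and subtracting $H_Rf$. For terminal $R$, let $T_R=I-H_R$. Every $T_Rf$ vanishes on $\partial R$, and we extend it by zero. Telescoping gives
$$f=\sum_RT_R(f|_R).\tag{12}$$

The levels of a parent and its child differ by a factor at most $3$. So each $T_R$ has norm $O(\Lambda^3)$ at both levels of $R$. For nonterminal $R$ it also has rank $O(\Lambda^2)$, and Lemma A.2 gives
$$T_Rf=\sum_i\varphi_{R,i}(f)\,u_{R,i}.$$
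Here there are $O(\Lambda^4)$ rank-one terms, each of norm $O(\Lambda^5)$ at both levels. Each $u_{R,i}$ is a nonzero element of $W$ supported in $R$.

Let $T$ be any of these rank-one terms, or $T_R$ for a terminal region. Apply the hypothesis at the level $\max(\mathcal E_R(g),\lambda(R)/L)$. This gives a common constant $1\le K_1\lesssim K\Lambda^5$ such that
$$\mathcal E_R(Tg/K_1)\le\mathcal E_R(g)+\lambda(R)/L\qquad\text{whenever }\mathcal E_R(g)\le1.\tag{13}$$

Group the pairs $(R,i)$ according to $i$ and the generation of $R$. There are at most $n$ groups, with $1\le n\lesssim\Lambda^5$. Regions within one group overlap only in null sets.

**Step 3: the Musielak space.** An element of $Y$ is a triple $y=(\alpha,\beta,g)$. It has one scalar $\alpha_{R,i}$ for each pair, one scalar $\beta_S$ for each terminal region $S$ not containing $z_0$, and a function $g\in L_\Psi(\mathbb G)$. Put $\beta_S=0$ when $z_0\in S$. The unit ball of $Y$ is $\{\mathcal M\le1\}$, where
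$$\mathcal M(y)=\frac1n\sum_{R,i}\mathcal E(\alpha_{R,i}u_{R,i})+\sum_S\Psi(|\beta_S|)+\int_{\mathbb G}\Psi(|g|).$$
Each term depends on the modulus of a single coordinate, so $Y$ is a Musielak space.

Let $c_S$ be the point of $S$ nearest the root, and put $F_Sy(x)=\beta_S+\int_{[c_S,x]}g$ on $S$. Define
$$Af=\big((\varphi_{R,i}(f)),\ (K_1f(c_S)),\ K_1f'\big),$$
$$By=\sum_{R,i}\alpha_{R,i}u_{R,i}+\frac1{K_1}\sum_ST_SF_Sy.$$
Then $BA=I$ by (12).

**Step 4: the norms.** Let $\|f\|_W\le1$, so that $\mathcal E(f)\le1$. Summing (13) within any one group gives at most $2$. Using also (3) on the terminal regions, we get $\mathcal M(Af/(3K_1))\le2+1+1$. Thus $\|A\|\le12K_1$.

Now let $\mathcal M(y)\le1$. Convexity across groups and disjointness within them give
$$\mathcal E\Big(\frac1n\sum_{R,i}\alpha_{R,i}u_{R,i}\Big)\le1.$$
Since $\lambda(S)\le1$, Jensen's inequality gives $\mathcal E_S(F_Sy/2)\le\Psi(|\beta_S|)+\int_S\Psi(|g|)$. These bounds sum to at most $1$, so (13) yields
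$$\mathcal E\Big(\frac1{2K_1}\sum_ST_SF_Sy\Big)\le2.$$
By (1), $\|B\|\le2(n+4)$. Hence $\|A\|\|B\|\lesssim K_1n\lesssim K\log^{10}L$. ∎
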